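\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,bm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bh}{\beta^{\frac12}}
\newcommand{\LT}{L_2(\Omega)}
\newcommand{\Ho}{H^1_0(\Omega)}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\asip}{a_k^{\mathrm{sip}}}
\newcommand{\aar}{a_k^{\mathrm{ar}}}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\begin{document}

\title[A Short Proof of Robust $W$-Cycle Convergence]
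{A Short Proof of Robust $W$-Cycle Convergence for a Discontinuous
Galerkin Discretization of an Elliptic Optimal Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of a theorem of S.~Liu on a $W$-cycle algorithm for a
discontinuous Galerkin discretization of an elliptic distributed optimal control
problem. The theorem concerns convex domains, uniformly refined meshes and a
sufficiently large penalty parameter. It states that, with sufficiently many
smoothing steps, the algorithm is a contraction in the energy norm, uniformly in
the mesh level and the regularization parameter. We recover the same rates in the
number of smoothing steps. The main tool is an algebraic identity that reduces the
approximation property of the optimality system to the $L_2$ error estimate for
the state equation, in which the regularization parameter does not appear.
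\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$ ($n=2,3$) be a bounded convex polygon or
polyhedron. Given a target $y_d\in\LT$ and a regularization parameter $\beta>0$,
we are concerned with minimizing
\begin{equation}\label{eq:cost}
\frac12\|y-y_d\|_0^2+\frac\beta2\|u\|_0^2
\end{equation}
over the pairs $(y,u)\in\Ho\times\LT$ that satisfy the state equation
\begin{equation}\label{eq:state}
a(y,v):=(\nabla y,\nabla v)_0+(\bz\cdot\nabla y+\gamma y,v)_0=(u,v)_0
\quad\forall v\in\Ho.
\end{equation}
We write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the $L_2$ inner product and norm
of scalar or vector valued functions, and $\|\cdot\|_0$ also for the induced
operator norm. The coefficients $\bz\in[W^{1,\infty}(\Omega)]^n$ and
$\gamma\in L_\infty(\Omega)$ are subject to
\begin{equation}\label{eq:coef}
\gamma-\tfrac12\nabla\cdot\bz\ge0.
\end{equation}

Write the optimal state as $\beta^{-\frac14}y$ and the adjoint state as
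$\beta^{\frac14}p$. Once the control is eliminated, the optimality conditions
\cite{Tro} take the balanced form used in \cite{BLS,Liu}:
\begin{subequations}\label{eq:sp}
\begin{alignat}{2}
\bh a(q,p)-(y,q)_0&=-\beta^{\frac14}(y_d,q)_0\quad&&\forall q\in\Ho,\\
-(p,z)_0-\bh a(y,z)&=0&&\forall z\in\Ho.
\end{alignat}
\end{subequations}

Liu \cite{Liu} discretized \eqref{eq:sp} on uniformly refined meshes by a
discontinuous Galerkin (DG) method with a sufficiently large penalty parameter, and
proposed a $W$-cycle algorithm with $m_1$ pre-smoothing and $m_2$ post-smoothing
steps. The main result, \cite[Theorem 6.4]{Liu}, bounds the contraction number in
the energy norm when there are sufficiently many smoothing steps. The bound is
uniform in the level $k$ and in $\beta$. It decays exponentially in $m_1+m_2$ on
the levels whose mesh size satisfies $\bh h_k^{-2}<1$, and like
$[\max(1,m_1)\max(1,m_2)]^{-1/2}$ on the others. Our purpose is to prove this
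theorem, for the same algorithm and the same norm, by a simpler argument
(Theorem~\ref{thm:main}).

Multigrid methods that are robust in $\beta$ were analyzed for conforming elements,
in norms other than the energy norm, by Sch\"oberl, Simon and Zulehner \cite{SSZ}
and by Takacs and Zulehner \cite{TZ}. The smoothers considered here and the energy
norm estimates go back to Brenner, Liu and Sung \cite{BLS}, whose conforming
analysis is extended in \cite{Liu}. The proofs in \cite{BLS,Liu} first develop
$\beta$-dependent regularity and error estimates for the coupled system. A duality
argument for that system then gives an approximation property. The two-grid
algorithm is treated separately in the two regimes, using that the coarse grid
correction is a projection, and a modified perturbation argument joins the regimes.
In \cite{Liu} the convective term also leads to a second algorithm and a second
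scale of norms for the transposed system.

None of these steps is needed below. They are replaced by three observations.
\begin{itemize}
\item[1.] Exchanging the two equations and changing one sign makes the system
symmetric, even if $\bz\ne0$, and does not change the error propagation of the
algorithm.
\item[2.] The difference of the solution operators of the system on two levels
factors through the corresponding difference for the state equation; see
\eqref{eq:key}. The only error estimate we need is therefore the usual one for
\eqref{eq:state}.
\item[3.] The resulting approximation property is uniform over both regimes, and it
fits directly between the pre-smoother and the post-smoother. A single induction
then covers all levels.
\end{itemize}

Several ingredients are borrowed. Writing the approximation property as a bound on
a difference of inverses, and passing to the $W$-cycle through a quadratic
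recursion, is the approach of Hackbusch \cite{Hackbusch}. Parameter-robust bounds
of this type were proved for conforming elements in \cite{OR} for
reaction-diffusion equations and in \cite{SSZ} for optimality systems in symmetric
form (see also \cite[Section 2]{Takacs}). The proof of Lemma~\ref{lem:stab} follows
\cite{BLS,Liu}. Estimating the error of a control problem by that of the state
solver is familiar from \cite{Hinze}, and \eqref{eq:key} is a variant of the
classical identity that transfers convergence of resolvents from one point to
another \cite[Chapter VIII]{Kato}. Our contribution is the way these are combined.
No result of \cite{BLS,Liu} is assumed. We quote only $H^2$ regularity for the
Laplacian and standard finite element facts, all free of $\beta$, and state them
where they are used.

Sections \ref{sec:cont} and \ref{sec:disc} deal with the state equation and its
discretization. Section~\ref{sec:mg} describes the algorithm and puts it in
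symmetric form. The smoothing and approximation properties are proved in
Section~\ref{sec:sa} and the theorem in Section~\ref{sec:conv}.
Section~\ref{sec:end} comments on the scope of the argument, and
Appendix~\ref{app} verifies the basic properties of the DG bilinear form.

We write $A\lesssim B$ or $B\gtrsim A$ if $A\le CB$ with $C$ independent of $k$,
$\beta$ and the numbers of smoothing steps, and $A\approx B$ if
$A\lesssim B\lesssim A$. As in \cite{Liu}, constants may depend on $\bz$ and
$\gamma$, so no robustness with respect to dominant convection is claimed.

\section{Continuous Problem}\label{sec:cont}

Integration by parts and \eqref{eq:coef} give $a(v,v)\ge\|\nabla v\|_0^2$ on $\Ho$.
By the Lax--Milgram lemma there are bounded operators $G,G^*:\LT\to\Ho$ with
\[
a(Gf,v)=(f,v)_0=a(v,G^*f)\quad\forall v\in\Ho.
\]
The functions $u=Gf$ and $\phi=G^*f$ satisfy
\begin{equation}\label{eq:strong}
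-\Delta u+\bz\cdot\nabla u+\gamma u=f
=-\Delta\phi-\nabla\cdot(\bz\phi)+\gamma\phi,
\end{equation}
so $\|\Delta u\|_0+\|\Delta\phi\|_0\lesssim\|f\|_0$. On a bounded convex domain,
every $v\in\Ho$ with $\Delta v\in\LT$ lies in $V:=H^2(\Omega)\cap\Ho$ and satisfies
$\|v\|_{H^2(\Omega)}\lesssim\|\Delta v\|_0$ \cite[Chapter 3]{Grisvard}. Hence
\begin{equation}\label{eq:reg}
\|Gf\|_{H^2(\Omega)}+\|G^*f\|_{H^2(\Omega)}\lesssim\|f\|_0.
\end{equation}

\section{Discrete Problem}\label{sec:disc}

Let $\cT_0,\cT_1,\dots$ be simplicial triangulations of $\Omega$ obtained by uniform
refinement. They are nested, shape regular and quasi-uniform with constants
independent of $k$, and their mesh sizes satisfy $h_k\le h_{k-1}\lesssim h_k$. Let
$V_k$ be the space of discontinuous piecewise linear functions on $\cT_k$, so that
$V_{k-1}\subset V_k$.

Let $\cE_k$ be the set of faces (edges if $n=2$) of $\cT_k$. Each $e\in\cE_k$ has
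diameter $h_e\approx h_k$ and a fixed unit normal $\bn$, which is outward on
$\partial\Omega$. On an interior face we put $[v]=v^+-v^-$ and
$\{v\}=\frac12(v^++v^-)$, where $\bn$ points from the $+$ side to the $-$ side. On a
boundary face we put $[v]=\{v\}=v$. An inflow face is a boundary face on all of
which $\bz\cdot\bn<0$, and $\cE_k'$ is the set of interior faces and inflow faces.

\subsection{Discontinuous Galerkin methods}

The discretization of $a(\cdot,\cdot)$ in \cite{Liu} is $a_k=\asip+\aar$, which
combines the symmetric interior penalty method with centered fluxes:
\begin{align*}
\asip(u,v)&=\sum_{T\in\cT_k}\int_T\nabla u\cdot\nabla v\,dx\\
&\quad+\sum_{e\in\cE_k}\int_e\Big(\frac{\sigma}{h_e}[u][v]
 -\{\bn\cdot\nabla u\}[v]-\{\bn\cdot\nabla v\}[u]\Big)ds,\\
\aar(u,v)&=\sum_{T\in\cT_k}\int_T(\bz\cdot\nabla u+\gamma u)v\,dx
 -\sum_{e\in\cE_k'}\int_e(\bz\cdot\bn)[u]\{v\}\,ds.
\end{align*}
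The associated norm on $V+V_k$ is given by
\[
\|v\|_{\dg,k}^2=\sum_{T\in\cT_k}\|\nabla v\|_{L_2(T)}^2
+\sum_{e\in\cE_k}h_e^{-1}\|[v]\|_{L_2(e)}^2
+\sum_{e\in\cE_k}h_e\|\{\bn\cdot\nabla v\}\|_{L_2(e)}^2.
\]
We use the following standard trace, Poincar\'e, inverse and interpolation
inequalities \cite{Arnold,Brenner,BS}, where $\Pi_k$ is the nodal interpolation
operator:
\begin{alignat}{2}
h_k\|v\|_{L_2(\partial T)}^2&\lesssim\|v\|_{L_2(T)}^2+h_k^2\|\nabla v\|_{L_2(T)}^2
 \quad&&\forall v\in H^1(T),\ T\in\cT_k,\label{eq:trace}\\
\|v\|_0&\lesssim\|v\|_{\dg,k}&&\forall v\in V+V_k,\label{eq:poin}\\
\|v\|_{\dg,k}&\lesssim h_k^{-1}\|v\|_0&&\forall v\in V_k,\label{eq:inv}\\
\|v-\Pi_kv\|_{\dg,k}&\lesssim h_k\|v\|_{H^2(\Omega)}&&\forall v\in V.\label{eq:int}
\end{alignat}
For $v\in V_k$, the third sum in $\|v\|_{\dg,k}^2$ is controlled by the first,
because of \eqref{eq:trace}. A function in $V_{k-1}$ jumps only across faces of
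$\cT_{k-1}$, and $h_k\approx h_{k-1}$. Therefore
\begin{equation}\label{eq:nest}
\|v\|_{\dg,k}\lesssim\|v\|_{\dg,k-1}\quad\forall v\in V_{k-1}.
\end{equation}

The form $a_k$ is bounded, coercive for sufficiently large $\sigma$, and consistent
in both arguments:
\begin{alignat}{2}
|a_k(u,v)|&\lesssim\|u\|_{\dg,k}\|v\|_{\dg,k}&&\forall u,v\in V+V_k,\label{eq:bdd}\\
a_k(v,v)&\gtrsim\|v\|_{\dg,k}^2&&\forall v\in V_k,\label{eq:coer}\\
a_k(Gf,v)&=(f,v)_0=a_k(v,G^*f)\quad&&\forall v\in V+V_k,\ f\in\LT.\label{eq:cons}
\end{alignat}
These routine facts are checked in Appendix~\ref{app}. From now on $\sigma$ is any
fixed number for which \eqref{eq:coer} holds.

\subsection{Error Estimates}

Define $G_k,G_k^*:\LT\to V_k$ by
\begin{equation}\label{eq:Gk}
a_k(G_kf,v)=(f,v)_0=a_k(v,G_k^*f)\quad\forall v\in V_k.
\end{equation}
As operators on $\LT$ they are adjoint to each other, since
$(G_kf,g)_0=a_k(G_kf,G_k^*g)=(f,G_k^*g)_0$. The next lemma is the classical
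Aubin--Nitsche estimate.

\begin{lemma}\label{lem:scalar}
We have $\|G-G_k\|_0\lesssim h_k^2$ for $k\ge0$.
\end{lemma}

\begin{proof}
Let $u=Gf$, $\xi=u-G_kf$ and $\chi=\Pi_ku-G_kf$. By \eqref{eq:cons},
$a_k(\xi,\cdot)$ vanishes on $V_k$. Thus
$\|\chi\|_{\dg,k}^2\lesssim a_k(\chi,\chi)=a_k(\Pi_ku-u,\chi)$, and
\eqref{eq:bdd}, \eqref{eq:int} and \eqref{eq:reg} give
$\|\xi\|_{\dg,k}\lesssim\|u-\Pi_ku\|_{\dg,k}\lesssim h_k\|f\|_0$. With
$\phi=G^*\xi$, the same facts give
\[
\|\xi\|_0^2=a_k(\xi,\phi)=a_k(\xi,\phi-\Pi_k\phi)
\lesssim h_k^2\|f\|_0\|\xi\|_0.\qedhere
\]
\end{proof}

\section{Multigrid Methods}\label{sec:mg}

\subsection{Set-Up}

Let $W_k=V_k\times V_k$. The DG bilinear form for \eqref{eq:sp} is
\[
\cB_k((p,y),(q,z))=\bh a_k(q,p)-(y,q)_0-(p,z)_0-\bh a_k(y,z).
\]
For $u,v\in V_k$, let $(u,v)_k$ be $h_k^n$ times the Euclidean product of their
vectors of elementwise nodal values. Put $[(p,y),(q,z)]_k=(p,q)_k+(y,z)_k$. By
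scaling,
\begin{equation}\label{eq:l2}
[w,w]_k\approx\|w\|_0^2\quad\forall w\in W_k.
\end{equation}
Transposes are taken with respect to these inner products. We denote the inclusion
of $W_{k-1}$ in $W_k$ by $I_{k-1}^k$ and its transpose by $I_k^{k-1}$. With
$\fB_k:W_k\to W_k$ given by $[\fB_kw,v]_k=\cB_k(w,v)$, the equation to be solved on
level $k$ is
\begin{equation}\label{eq:system}
\fB_kw=b,\qquad b\in W_k.
\end{equation}

Now let $Q(p,y)=(-y,p)$ and $\fH_k=Q\fB_k$. Since $Q^t(q,z)=(z,-q)$, the bilinear
form $\cH_k(w,v)=[\fH_kw,v]_k=\cB_k(w,Q^tv)$ is
\begin{equation}\label{eq:H}
\cH_k((p,y),(q,z))=(p,q)_0-(y,z)_0+\bh\big(a_k(y,q)+a_k(z,p)\big).
\end{equation}
This form is symmetric, and hence $\fH_k^t=\fH_k$.

\subsection{A Block-Diagonal Preconditioner}

As in \cite{Liu}, the algorithm is built from any operators $L_k:V_k\to V_k$ that
are symmetric with respect to $(\cdot,\cdot)_k$ and satisfy
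$(L_kv,v)_k\approx\bh\|v\|_{\dg,k}^2+\|v\|_0^2$. For $w=(p,y)\in W_k$ we put
$\fC_kw=(L_kp,L_ky)$, so that
\begin{equation}\label{eq:C}
[\fC_kw,w]_k\approx\|w\|_{\beta,k}^2
:=\bh\big(\|p\|_{\dg,k}^2+\|y\|_{\dg,k}^2\big)+\|w\|_0^2.
\end{equation}
The operator $Q$ is orthogonal. It commutes with $\fC_k$ and $I_k^{k-1}$, which act
in the same way on each of the two components. In particular,
\begin{equation}\label{eq:A}
\fB_k^t\fB_k=\fH_k^2,\qquad
\fA_k:=\fB_k^t\fC_k^{-1}\fB_k=\fH_k\fC_k^{-1}\fH_k.
\end{equation}

\begin{lemma}\label{lem:stab}
We have $[\fA_kw,w]_k\approx\|w\|_{\beta,k}^2$ for all $w\in W_k$. In particular,
$\fA_k$ is symmetric positive definite, and $\fH_k$ and $\fB_k$ are invertible.
\end{lemma}

\begin{proof}
By \eqref{eq:A} and \eqref{eq:C},
\[
[\fA_kw,w]_k^{\frac12}=\sup_{0\ne v\in W_k}\frac{[\fH_kw,v]_k}{[\fC_kv,v]_k^{1/2}}
\approx\sup_{0\ne v\in W_k}\frac{\cH_k(w,v)}{\|v\|_{\beta,k}}.
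\]
The upper bound follows from \eqref{eq:bdd}. For the lower bound, let $w=(p,y)$ and
take $v=(p+y,p-y)$. Then $\|v\|_{\beta,k}=\sqrt2\|w\|_{\beta,k}$ and, by
\eqref{eq:coer},
\[
\cH_k(w,v)=\|w\|_0^2+\bh\big(a_k(p,p)+a_k(y,y)\big)\gtrsim\|w\|_{\beta,k}^2.
\qedhere
\]
\end{proof}

Lemma~\ref{lem:stab}, \eqref{eq:l2} and \eqref{eq:inv} provide positive constants
$C_{\min}$ and $C_{\max}$, independent of $k$ and $\beta$, for which the extreme
eigenvalues of $\fA_k$ satisfy
\begin{equation}\label{eq:eig}
C_{\min}\le\lambda_{\min}(\fA_k)\le\lambda_{\max}(\fA_k)
\le C_{\max}(1+\bh h_k^{-2}).
\end{equation}

\subsection{$W$-cycle algorithm}\label{sec:alg}

The algorithm of \cite{Liu} solves \eqref{eq:system} exactly if $k=0$. If $k\ge1$,
one cycle updates an approximation $w$ as follows.

\smallskip
\noindent{\em Pre-Smoothing}\quad Repeat $m_1$ times:
$w\leftarrow w+\lambda_k\fC_k^{-1}\fB_k^t(b-\fB_kw)$.

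\smallskip
\noindent{\em Coarse Grid Correction}\quad Starting from zero, apply two cycles on
level $k-1$ with right-hand side $I_k^{k-1}(b-\fB_kw)$. If $w'$ is the result, set
$w\leftarrow w+I_{k-1}^kw'$.

\smallskip
\noindent{\em Post-Smoothing}\quad Repeat $m_2$ times:
$w\leftarrow w+\lambda_k\fB_k^t\fC_k^{-1}(b-\fB_kw)$.

\smallskip
The damping factor is
\begin{equation}\label{eq:damp}
\lambda_k=\begin{cases}
2/\big(\lambda_{\min}(\fA_k)+\lambda_{\max}(\fA_k)\big)&\text{if }\bh h_k^{-2}<1,\\[2pt]
C_\dagger/(1+\bh h_k^{-2})&\text{if }\bh h_k^{-2}\ge1,
\end{cases}
\end{equation}
where $C_\dagger>0$ is a constant, independent of $k$ and $\beta$, such that
$\lambda_k\lambda_{\max}(\fA_k)\le1$ in the second case. Any
$C_\dagger\le1/C_{\max}$ will do.

By \eqref{eq:A}, a pre-smoothing step multiplies the error by
$S_k=Id-\lambda_k\fC_k^{-1}\fH_k^2$, and a post-smoothing step multiplies it by
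$R_k=Id-\lambda_k\fA_k$. These operators are related by
\begin{equation}\label{eq:RS}
\fH_kS_k=R_k\fH_k.
\end{equation}
Let $\rho_k$ be the spectral radius of $R_k$. In the first case of \eqref{eq:damp},
we obtain from \eqref{eq:eig}
\begin{equation}\label{eq:tau}
\rho_k=\frac{\lambda_{\max}(\fA_k)-\lambda_{\min}(\fA_k)}
{\lambda_{\max}(\fA_k)+\lambda_{\min}(\fA_k)}
\le\tau:=\frac{2C_{\max}-C_{\min}}{2C_{\max}+C_{\min}}<1.
\end{equation}
We may take $C_{\min}\le C_{\max}$, so that $\tau>0$. In the second case the
eigenvalues of $R_k$ lie in $[0,1)$. Thus, on every level,
\begin{equation}\label{eq:all}
\operatorname{spec}(R_k)\subset[-\tau,1)\qquad\text{and}\qquad
\lambda_k^{-1}\lesssim1+\bh h_k^{-2}.
\end{equation}
This allows us to treat the two cases together from here on.

\section{Smoothing and Approximation Properties}\label{sec:sa}

\subsection{A Scale of Mesh-Dependent Norms}

For $s\in\{-1,0,1\}$ and $w\in W_k$, let
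\[
\tn{w}_{s,k}=[\fA_k^sw,w]_k^{\frac12}.
\]
Then $\tn{\cdot}_{1,k}$ is the energy norm of \cite{Liu}, and $\tn{\cdot}_{-1,k}$ is
its dual with respect to $[\cdot,\cdot]_k$. Since $\fH_k\fA_k^{-1}\fH_k=\fC_k$,
Lemma~\ref{lem:stab} and \eqref{eq:C} give
\begin{equation}\label{eq:iso}
\tn{\fH_kw}_{-1,k}\approx\tn{w}_{1,k}\quad\forall w\in W_k.
\end{equation}
For $v\in W_{k-1}$ and $w\in W_k$ we also have
\begin{equation}\label{eq:transfer}
\tn{I_{k-1}^kv}_{1,k}\lesssim\tn{v}_{1,k-1},\qquad
\tn{I_k^{k-1}w}_{-1,k-1}\lesssim\tn{w}_{-1,k}.
\end{equation}
The first inequality follows from Lemma~\ref{lem:stab} and \eqref{eq:nest}, and the
second is its transpose.

\subsection{Smoothing Properties}

\begin{lemma}\label{lem:smooth}
For all integers $m\ge0$ and all $w\in W_k$,
\begin{alignat}{2}
\tn{R_k^mw}_{s,k}&\le\rho_k^m\tn{w}_{s,k}&&(s=\pm1),\label{eq:sm0}\\
\tn{R_k^mw}_{s,k}&\lesssim\lambda_k^{-\frac12}
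\min\{\rho_k^m,(m+1)^{-\frac12}\}\tn{w}_{s-1,k}\qquad&&(s=0,1).\label{eq:sm1}
\end{alignat}
\end{lemma}

\begin{proof}
Expand $w$ in eigenvectors of $\fA_k=\lambda_k^{-1}(Id-R_k)$. This gives
\eqref{eq:sm0}, and shows that the square of the best constant in \eqref{eq:sm1} is
the maximum of $\lambda_k^{-1}(1-r)r^{2m}$ over $r\in\operatorname{spec}(R_k)$. For
such $r$, \eqref{eq:all} yields both $(1-r)r^{2m}\le2\rho_k^{2m}$ and
\[
(m+1)(1-r)r^{2m}\le(1-r)\sum_{j=0}^\infty r^{2j}=\frac1{1+r}\le\frac1{1-\tau}.
\qedhere
\]
\end{proof}

\subsection{Approximation Properties}

\begin{lemma}\label{lem:approx}
For $k\ge1$, the operator $D_k=\fH_k^{-1}-I_{k-1}^k\fH_{k-1}^{-1}I_k^{k-1}$
satisfies
\[
\tn{D_kw}_{0,k}\lesssim\lambda_k\tn{w}_{0,k}\quad\forall w\in W_k.
\]
\end{lemma}

\begin{proof}
We work with three operators on $\LT\times\LT$. For $F=(f,g)$, put
\[
JF=(f,-g),\qquad K_kF=(G_k^*g,G_kf),
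\]
and let $T_kF\in W_k$ solve $\cH_k(T_kF,v)=(F,v)_0$ for all $v\in W_k$. All three
are self-adjoint, the last because $\cH_k$ is symmetric. By \eqref{eq:H}, the
equations for $(p,y)=T_kF$ are
\begin{equation}\label{eq:two}
\bh a_k(y,q)=(f-p,q)_0,\qquad\bh a_k(z,p)=(g+y,z)_0\qquad\forall q,z\in V_k.
\end{equation}
For $q=p$ and $z=y$ the two left-hand sides agree, so
$\|p\|_0^2+\|y\|_0^2=(f,p)_0-(g,y)_0$. Hence
\begin{equation}\label{eq:T}
\|T_k\|_0\le1.
\end{equation}
In view of \eqref{eq:Gk}, the equations \eqref{eq:two} say that $\bh y=G_k(f-p)$ and
$\bh p=G_k^*(g+y)$. This is the first equality in
\[
\bh T_k=K_k(Id-JT_k)=(Id-T_kJ)K_k,
\]
and the second follows by taking adjoints. Using the second expression on level $k$
and the first on level $k-1$, we find
\begin{equation}\label{eq:key}
\begin{aligned}
\bh(T_k-T_{k-1})&=\bh T_k(Id-JT_{k-1})-(Id-T_kJ)\bh T_{k-1}\\
&=(Id-T_kJ)(K_k-K_{k-1})(Id-JT_{k-1}).
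\end{aligned}
\end{equation}
The outer factors have norm at most $2$ by \eqref{eq:T}. The middle factor has norm
$\|G_k-G_{k-1}\|_0\lesssim h_k^2$ by Lemma~\ref{lem:scalar}. Since \eqref{eq:T} also
gives $\|T_k-T_{k-1}\|_0\le2$, we conclude that
\[
(1+\bh h_k^{-2})\|T_k-T_{k-1}\|_0\lesssim1.
\]
By \eqref{eq:all}, this implies $\|T_k-T_{k-1}\|_0\lesssim\lambda_k$.

Finally, given $w\in W_k$, choose $F\in W_k$ with $(F,v)_0=[w,v]_k$ for all
$v\in W_k$. Then $\fH_k^{-1}w=T_kF$ and, because $W_{k-1}\subset W_k$, also
$\fH_{k-1}^{-1}I_k^{k-1}w=T_{k-1}F$. Thus $D_kw=(T_k-T_{k-1})F$. The lemma follows
from \eqref{eq:l2}, which gives $\|F\|_0\lesssim\tn{w}_{0,k}$ and
$\tn{D_kw}_{0,k}\lesssim\|D_kw\|_0$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Let $E_k$ map the error before one cycle on level $k$ to the error after it, and let
$\|E_k\|$ be its operator norm with respect to $\tn{\cdot}_{1,k}$. We have $E_0=0$.
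If $k\ge1$ and the error after pre-smoothing is $w$, then the exact solution of the
coarse grid equation is $P_kw$, where
\[
P_k=\fB_{k-1}^{-1}I_k^{k-1}\fB_k=\fH_{k-1}^{-1}I_k^{k-1}\fH_k.
\]
Two cycles started from zero return $(Id-E_{k-1}^2)P_kw$. Consequently
\[
E_k=R_k^{m_2}\big(Id-I_{k-1}^kP_k+I_{k-1}^kE_{k-1}^2P_k\big)S_k^{m_1},
\]
which by \eqref{eq:RS} is the same as
\begin{equation}\label{eq:E}
E_k=R_k^{m_2}\big(D_k+I_{k-1}^kE_{k-1}^2\fH_{k-1}^{-1}I_k^{k-1}\big)R_k^{m_1}\fH_k.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded convex polygon or polyhedron, let \eqref{eq:coef} hold,
and let the meshes, the penalty parameter and the algorithm be as in Sections
\ref{sec:disc} and \ref{sec:mg}. There are a constant $C_\sharp$ and a positive
integer $m_*$, both independent of $k$ and $\beta$, with the following property. For
all integers $m_1,m_2\ge0$ with $\max(1,m_1)\max(1,m_2)\ge m_*$,
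\begin{equation}\label{eq:main}
\|E_k\|\le C_\sharp\min\big\{\rho_k^{m_1+m_2},\,
[\max(1,m_1)\max(1,m_2)]^{-\frac12}\big\}\quad\forall k\ge1.
\end{equation}
In particular, $\|E_k\|\le C_\sharp\tau^{m_1+m_2}$ whenever $\bh h_k^{-2}<1$, where
$\tau\in(0,1)$ is independent of $k$ and $\beta$.
\end{theorem}

\begin{proof}
Put $\theta_k=\rho_k^{m_1+m_2}\le1$ and
$\delta=[\max(1,m_1)\max(1,m_2)]^{-1/2}\le1$. We estimate the two terms of
\eqref{eq:E} by reading them from right to left.

In the first term, the index $s$ of the norm changes according to
\[
1\xrightarrow{\ \fH_k\ }-1\xrightarrow{\ R_k^{m_1}\ }0
\xrightarrow{\ D_k\ }0\xrightarrow{\ R_k^{m_2}\ }1.
\]
We apply \eqref{eq:iso}, \eqref{eq:sm1}, Lemma~\ref{lem:approx} and \eqref{eq:sm1} in
turn. The factors $\lambda_k^{-1/2}$, $\lambda_k$ and $\lambda_k^{-1/2}$ cancel, so
this term has norm $\lesssim\min\{\theta_k,\delta\}$.

In the second term, $\fH_k$ takes us from $s=1$ to $s=-1$, the operator
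$\fH_{k-1}^{-1}$ takes us back to $s=1$, and all other factors keep the index. By
\eqref{eq:iso}, \eqref{eq:transfer} and \eqref{eq:sm0}, this term has norm
$\lesssim\theta_k\|E_{k-1}\|^2$. Hence
\begin{equation}\label{eq:rec}
\|E_k\|\le C_*\big(\min\{\theta_k,\delta\}+\theta_k\|E_{k-1}\|^2\big)
\quad\forall k\ge1,
\end{equation}
with $C_*$ independent of $k$, $\beta$, $m_1$ and $m_2$.

Take $C_\sharp=2C_*$ and an integer $m_*\ge C_\sharp^4$, so that
$C_\sharp^2\delta\le1$. Suppose that $\|E_{k-1}\|\le C_\sharp\delta$, which is true
for $k=1$. Then
$\theta_k\|E_{k-1}\|^2\le\theta_k\delta\le\min\{\theta_k,\delta\}$, and
\eqref{eq:rec} gives
\[
\|E_k\|\le C_\sharp\min\{\theta_k,\delta\}\le C_\sharp\delta.
\]
This proves \eqref{eq:main} by induction. The last assertion follows from
\eqref{eq:tau}.
\end{proof}

\begin{remark}
Let $k_*$ be the last level with $\bh h_k^{-2}<1$. Under the same type of condition
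on $m_1$ and $m_2$, \cite[Theorem 6.4]{Liu} asserts that
$\|E_k\|\le C_\sharp\tau^{m_1+m_2}$ for $1\le k\le k_*$ and that
\[
\|E_k\|\le C_\flat[\max(1,m_1)\max(1,m_2)]^{-\frac12}
+4^{1-2^{k-k_*}}C_\sharp\tau^{m_1+m_2}\quad\text{for }k>k_*.
\]
There $\tau$ is a bound, for $k\le k_*$, on the energy norm of $R_k$, and that norm
equals $\rho_k$. Both estimates therefore follow from \eqref{eq:main} with
$C_\flat=C_\sharp$. The last term is not needed, as one would expect from
$\tau^m\lesssim\max(1,m)^{-1/2}$. The assumption
$\gamma-\frac12\nabla\cdot\bz\ge\gamma_0>0$ of \cite{Liu} implies \eqref{eq:coef}.
\end{remark}

\begin{remark}
The argument in \cite[Lemma 5.2]{Liu} that $I_{k-1}^kP_k$ is a projection uses
$\cB_k=\cB_{k-1}$ on $W_{k-1}$. With the penalty weight $\sigma/h_e$, these forms
differ. For example, if $n=2$ and $\bz=0$, then halving the edges gives
\[
a_k(v,v)-a_{k-1}(v,v)=\sigma\sum_{e\in\cE_{k-1}}h_e^{-1}\|[v]\|_{L_2(e)}^2
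\quad\forall v\in V_{k-1}.
\]
The proof above does not use the projection property, so the theorem is unaffected.
\end{remark}

\section{Concluding Remark}\label{sec:end}

Sections \ref{sec:mg}--\ref{sec:conv} use the discretization only through the
nestedness of the spaces, the relation $h_k\approx h_{k-1}$, the estimates
\eqref{eq:inv}, \eqref{eq:nest}--\eqref{eq:coer} and \eqref{eq:l2}, and the bound
$\|G_k-G_{k-1}\|_0\lesssim h_k^2$. All of these concern the state equation alone.
Given a preconditioner satisfying \eqref{eq:C}, robustness with respect to $\beta$
follows from them by linear algebra. Convexity enters only through \eqref{eq:reg}.
Like the theorem in \cite{Liu}, our result does not cover the $V$-cycle, nonconvex
domains or a small number of smoothing steps.

\appendix

\section{Proofs of \eqref{eq:bdd}--\eqref{eq:cons}}\label{app}

We take from \cite{Arnold,BS} the following properties of the symmetric form
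$\asip$. It is bounded on $V+V_k$ with respect to $\|\cdot\|_{\dg,k}$. It is coercive
on $V_k$ for $\sigma\ge\sigma_0$, where $\sigma_0$ depends only on the shape
regularity. Both statements hold uniformly in $k$. Moreover,
\begin{equation}\label{eq:sipcons}
\asip(u,v)=(-\Delta u,v)_0\quad\forall u\in V,\ v\in V+V_k.
\end{equation}
For $u,v\in V+V_k$, the divergence theorem on each element gives
\begin{equation}\label{eq:green}
\sum_{T\in\cT_k}\int_T\big((\bz\cdot\nabla u)v+u\,\nabla\cdot(\bz v)\big)dx
=\sum_{e\in\cE_k}\int_e(\bz\cdot\bn)[uv]\,ds.
\end{equation}

\begin{proof}[Proof of \eqref{eq:bdd}]
By \eqref{eq:trace} and \eqref{eq:poin},
\[
\|v\|_0^2+\sum_{e\in\cE_k}h_e\|\{v\}\|_{L_2(e)}^2\lesssim\|v\|_{\dg,k}^2
\quad\forall v\in V+V_k.
\]
The Cauchy--Schwarz inequality then gives
$|\aar(u,v)|\lesssim\|u\|_{\dg,k}\|v\|_{\dg,k}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:coer}]
Take $u=v\in V_k$ in \eqref{eq:green}. Since $[v^2]=2[v]\{v\}$ on interior faces,
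\[
\aar(v,v)=\big((\gamma-\tfrac12\nabla\cdot\bz)v,v\big)_0
+\frac12\sum_{e\subset\partial\Omega}\pm\int_e(\bz\cdot\bn)v^2\,ds,
\]
with the minus sign on the inflow faces. By \eqref{eq:coef} and $h_e\le h_0$,
\[
\aar(v,v)\ge-\tfrac12h_0\|\bz\|_{L_\infty(\Omega)}
\sum_{e\in\cE_k}h_e^{-1}\|[v]\|_{L_2(e)}^2.
\]
Hence \eqref{eq:coer} holds for
$\sigma\ge\sigma_0+\frac12h_0\|\bz\|_{L_\infty(\Omega)}$. If $\bz\cdot\bn\ge0$ on all
boundary faces that are not inflow faces, then $\aar(v,v)\ge0$ and
$\sigma\ge\sigma_0$ suffices.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cons}]
The functions $u=Gf$ and $\phi=G^*f$ belong to $V$. Let $v\in V+V_k$. Since $[u]=0$
on every face, $\aar(u,v)=(\bz\cdot\nabla u+\gamma u,v)_0$. Since
$[v\phi]=[v]\{\phi\}$ on interior faces and $\phi=0$ on $\partial\Omega$, the identity
\eqref{eq:green} gives $\aar(v,\phi)=(v,\gamma\phi-\nabla\cdot(\bz\phi))_0$. It
remains to add \eqref{eq:sipcons}, for $u$ and for $\phi$ respectively, and to use
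\eqref{eq:strong}.
\end{proof}

\end{document}
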